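# Boosting the Area Under the ROC Curve Under Arbitrary Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Long and Servedio showed that a weak ranker that tolerates uniform misclassification noise can be boosted to an area under the ROC curve (AUC) close to 1. We remove the restriction on the noise. A single booster, which never reads a label, turns AUC $1/2+\gamma$ into AUC $1-\epsilon$ under any instance-dependent label noise that the weak ranker tolerates. It makes $O(\gamma^{-3}\epsilon^{-1/2})$ calls to the weak ranker, and we prove that this is optimal for such boosters, up to a constant factor.

## 1 Introduction

**Background.** The AUC of a ranking function is the probability that it places a random positive example above a random negative one, with ties counted as one half [4]. A weak ranker achieves AUC slightly above $1/2$. Long and Servedio [8] proved that weak rankers can be boosted to AUC $1-\epsilon$, even if each training label is flipped with the same probability $\eta<1/2$.

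Their proof needs the noise to be uniform. The booster converts each weak ranking into a classifier by balancing its error rates on the two true classes. Under uniform noise these rates can be recovered from noisy data. When the flip probability varies with the instance in an unknown way, that correction is unavailable.

**Our Results.** We show that the booster needs no assumption on the flip probabilities. They may be any function of the instance, provided that the weak ranker works in their presence. This covers Massart noise, class-conditional noise with unknown rates, and positive-unlabeled data with biased labeling.

Our algorithm, BlindRank, passes labels to the weak ranker without reading them. It knows neither the noise nor the class proportions. It reaches AUC $1-\epsilon$ on the true labels with $O(\gamma^{-3}\epsilon^{-1/2})$ calls (Theorem 3). Every label-blind booster needs $\Omega(\gamma^{-3}\epsilon^{-1/2})$ calls, however it chooses distributions and combines rankings (Theorem 11). The sample complexity of BlindRank depends on the noise only through that of the weak ranker (Theorem 13). As a consequence, a weak ranker under Massart noise yields a classifier whose error is arbitrarily close to the Bayes error (Corollary 14).

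**Related work.** The closest result is Theorem 8 of [8], together with its sampling version, Theorem 10 of that paper. For uniform noise, that booster makes $O(\gamma^{-4}\log^2(1/\epsilon))$ calls. This is fewer than ours when $\epsilon$ is very small, and our lower bound shows that a polylogarithmic dependence on $1/\epsilon$ is impossible for general noise. Boosting with branching programs originates in [10]. It was applied to uniform noise in [5, 6] and made adaptive and more efficient in [7]. RankBoost [3] reweights pairs according to their observed labels.

Diakonikolas et al. [1] boosted weak *classifiers* under Massart noise to error close to the upper bound on the noise rate. Assuming one-way functions, they showed that efficient black-box boosters cannot do substantially better. Corollary 14 passes this barrier by starting from a weak ranker. Menon, van Rooyen and Natarajan [11] showed that maximizing the noisy AUC is consistent for a structured family of instance-dependent noise, but not in general. We know of no earlier AUC booster for Massart noise or for more general noise.

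**Methods.** BlindRank cuts its current ranking into blocks and calls the weak ranker on each. It moves an instance up with probability equal to the instance's weak rank within its block, and down otherwise. This favors the positive examples without our knowing which they are. As in [8], routing depends only on the instance, so the noise is preserved.

The random walk analysis of [6, 8] does not apply, since a positive example in a mostly positive block has almost no drift. We instead bound the cumulative mass of positives by a moving barrier, in the spirit of the curves of Lovász and Simonovits [9]. Shrinking the blocks at a suitable rate gives the optimal number of calls. The lower bound hides the class boundary in one of about $\epsilon^{-1/2}$ locations. We show that each location costs about $\gamma^{-3}$ calls by adapting the "spread" argument of Paterson, Peres, Thorup, Winkler and Zwick [12].

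**Outline.** Section 2 sets up the model. Section 3 analyzes BlindRank when it can pass distributions to the weak ranker, and Section 4 proves the matching lower bound. Section 5 treats finite samples.

## 2 Preliminaries

**Rankings and AUC.** Let $\mathcal D$ be a distribution over a domain $X$ and let $c:X\to\{-1,1\}$ be the target. A distribution $Q$ over $X$ is *nontrivial* if both classes have positive probability. We then write $Q^+$ and $Q^-$ for $Q$ conditioned on each class. For $h:X\to\mathbf R$ and independent $x\sim Q^+$, $x'\sim Q^-$, let
$$\mathrm{AUC}(h;Q)=\Pr[h(x)>h(x')]+\tfrac12\Pr[h(x)=h(x')].$$
We assume that $\mathcal D$ is nontrivial and let $p$ be the probability of its rarer class. Throughout, $0<\epsilon,\gamma\le 1/2$.

**Noise and weak rankers.** A *noise function* is any $\eta:X\to[0,1]$. A draw from $Q^\eta$ is a pair $(x,y)$ with $x\sim Q$, where $y=-c(x)$ with probability $\eta(x)$ and $y=c(x)$ otherwise. A *reweighting* of $\mathcal D$ is a distribution with bounded density with respect to $\mathcal D$.

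**Definition 1** *An $\eta$-tolerant weak ranker with advantage $\gamma$ is an oracle that, given $Q^\eta$ for a reweighting $Q$ of $\mathcal D$, returns a function $h$ satisfying $\mathrm{AUC}(h;Q)\ge\frac12+\gamma$ whenever $Q$ is nontrivial. Its answers are otherwise arbitrary and may depend on earlier calls.*

The noise-tolerant weak rankers of [8] satisfy this definition for constant $\eta<1/2$.

**Definition 2** *A booster is label-blind if it learns about $c$ and $\eta$ only by choosing reweightings $Q$ and receiving the weak ranker's answers on $Q^\eta$.*

In Sections 3 and 4 the booster knows the unlabeled distribution $\mathcal D$.

## 3 From weak to strong AUC without labels

This section proves our main result.

**Theorem 3** *There is a label-blind booster BlindRank, with parameters $\epsilon$ and $\gamma$, such that the following holds. For every nontrivial $\mathcal D$, every noise function $\eta$ and every $\eta$-tolerant weak ranker with advantage $\gamma$, it outputs $H:X\to\mathbf R$ with $\mathrm{AUC}(H;\mathcal D)\ge1-\epsilon$. It makes $O(\gamma^{-3}\epsilon^{-1/2})$ calls, in $T=O(\gamma^{-2}\log^2(1/\epsilon))$ parallel rounds.*

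The *midrank* of $h$ under $Q$ is the function
$$g(x)=\Pr_{x'\sim Q}[h(x')<h(x)]+\tfrac12\Pr_{x'\sim Q}[h(x')=h(x)].$$
Computing it requires no labels. The next lemma is a form of the classical relation between rank sums and the AUC (see [4]).

**Lemma 4** *The midrank has $\mathbf E_Q\,g=\frac12$. If $Q$ is nontrivial, then $\mathbf E_{Q^+}g-\mathbf E_{Q^-}g=\mathrm{AUC}(h;Q)-\frac12$.*

**Proof:** The first claim follows by exchanging $x$ and $x'$. Let $q=Q[c=1]$ and $a=\mathrm{AUC}(h;Q)$. Conditioning on the class of $x'$ gives $\mathbf E_{Q^+}g=q/2+(1-q)a$ and $\mathbf E_{Q^-}g=q(1-a)+(1-q)/2$. Subtracting gives the second claim. $\square$

**Block sizes.** Put $\theta=\gamma/160$ and $\nu=\theta^2/72$. For integers $k\ge0$ and $u\in[0,1]$, define
$$\sigma_k=\sqrt{1+\nu k},\qquad Y_k=18\sigma_k,\qquad w_k=e^{\sigma_k-1}\sqrt{\epsilon/600},$$
$$W_k(u)=w_k\sqrt{Y_k^2w_k^2+u(1-u)}.$$
Let $T$ be the least $k$ for which $W_k(0)=Y_kw_k^2$ is at least 2. Note that $T\ge1$ and that $\sigma_k-\sigma_{k-1}\le\nu/\sigma_k$.

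**Lemma 5** *(a) $W_k$ is $1/(2Y_k)$-Lipschitz. (b) For $j\le k$ we have $1\le W_k/W_j\le e^{3(\sigma_k-\sigma_j)}$. (c) $2\le W_T\le3$.*

**Proof:** Differentiating in $u$ gives (a). Treating $\sigma\ge1$ as a continuous parameter,
$$\frac{\partial\ln W}{\partial\sigma}=1+\Big(1+\frac1\sigma\Big)\frac{Y^2w^2}{Y^2w^2+u(1-u)}\in[1,3],$$
which gives (b). Hence $2\le W_T(0)\le2e^{3\nu}$, and so $w_T<1$. Part (c) follows from $W_T(0)\le W_T(u)\le W_T(0)+w_T/2$. $\square$

For an interval $I\subseteq[0,1]$, let
$$\Lambda_k(I)=\int_I\frac{du}{\theta W_k(u)}.$$
A partition of $[0,1]$ into intervals, called *blocks*, is *$k$-admissible* if every block has $\frac18\le\Lambda_k(I)\le\frac38$. For $k\le T$, Lemma 5 gives $\Lambda_k([0,1])\ge1$. So the partition into $\lceil4\Lambda_k([0,1])\rceil$ blocks of equal $\Lambda_k$-measure has $\frac15\le\Lambda_k(I)\le\frac14$. We call it the *standard* partition.

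**The algorithm.** BlindRank builds a randomized branching program that assigns instances to numbered bins. Initially every instance is in bin 0. The *score* of an instance is its bin number plus a fresh uniform draw from $[0,1)$. Its *position* $U$ is the cumulative distribution function of the score, for $x\sim\mathcal D$, evaluated at that score. Thus $U$ is uniform on $[0,1]$.

The rounds are numbered downward, $k=T,\dots,1$. Round $k$ has three steps.

1. Let $I_1,\dots,I_n$ be the standard partition for $k$, in increasing order. Let $Q_j$ be the distribution of $x$ given $U\in I_j$.
2. For each $j$, call the weak ranker on $Q_j^\eta$. Let $g_j$ be the midrank of its answer under $Q_j$.
3. Send an instance $x$ with $U\in I_j$ to bin $j$ with probability $g_j(x)$, and to bin $j-1$ otherwise.

Each $Q_j$ is a reweighting of $\mathcal D$. Because routing ignores labels, conditioning $\mathcal D^\eta$ on $U\in I_j$ gives exactly $Q_j^\eta$.

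Let $Z(x)$ be the final bin of $x$. The output $H(x)$ is the least median of $Z(x)$ over the routing randomness. This is a deterministic function, computed by propagating the distribution of the bin of $x$ through the layers of the program.

**The effect of one round.** For use in Section 5, we analyze any admissible partitions and any functions $g_j$ with the following property. Let $\xi=\epsilon p/(16T)$ and $\phi(q)=q(1-q)$.

**Definition 6** *Let $I$ be a block with distribution $Q$, and let $q=Q[c=1]$. A function $g:X\to[0,1]$ is good for $I$ if $\frac14\le\mathbf E_Q\,g\le\frac34$ and*
$$|I|\,\mathrm{Cov}_Q(g,\mathbf 1_{c=1})\ge\tfrac\gamma2|I|\,\phi(q)-\xi.$$

For nontrivial $Q$ the covariance equals $\phi(q)(\mathbf E_{Q^+}g-\mathbf E_{Q^-}g)$. For trivial $Q$, both the covariance and $\phi(q)$ vanish. By Lemma 4, the midranks in step 2 are therefore good.

Let $G_k(u)=\Pr[c(x)=1,\ U\le u]$ at the start of round $k$, and let $G_0$ be this function after the last round. Consider a block $I_j=[a,b]$ of round $k$, and put $\lambda=\mathbf E_{Q_j}g_j$. The part of the block that is sent down has mass $(1-\lambda)|I_j|$. So the new bins $j-1$ and $j$ meet at the position
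$$z_j=\lambda a+(1-\lambda)b.$$
Put $z_0=0$ and $z_{n+1}=1$. Order within a bin is random, so $G_{k-1}$ is linear on each $[z_j,z_{j+1}]$.

**Lemma 7** *Suppose that $g_j$ is good. On the strip $0\le y'-y\le|I_j|$, define*
$$\Phi(y,y')=\lambda y+(1-\lambda)y'-\frac\gamma2|I_j|\,\phi\Big(\frac{y'-y}{|I_j|}\Big).$$
*Then $G_{k-1}(z_j)\le\Phi(G_k(a),G_k(b))+\xi$. The function $\Phi$ is nondecreasing in the coordinatewise order, and for $t\in\mathbf R$ and $0\le\alpha\le1$,*
$$\Phi(\alpha y+t,\alpha y'+t)\le\alpha\Phi(y,y')+t.$$

**Proof:** The fraction of positives in the block is $q=(G_k(b)-G_k(a))/|I_j|$. The positive mass sent down is
$$|I_j|\big((1-\lambda)q-\mathrm{Cov}_{Q_j}(g_j,\mathbf 1_{c=1})\big).$$
Adding $G_k(a)$ gives $G_{k-1}(z_j)$, and the first claim follows. Both partial derivatives of $\Phi$ are at least $\frac14-\frac\gamma2\ge0$, and the strip is convex, so $\Phi$ is monotone. The last claim follows from $\phi(\alpha q)\ge\alpha\phi(q)$. $\square$

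**The barrier.** Admissibility and goodness are preserved if we exchange the classes and reverse the ranking, replacing $u$ by $1-u$ and $g$ by $1-g$. So we may assume that $\mathcal D[c=1]=p\le\frac12$. Define
$$\bar p=\max\{p,18w_0^2\}\le\tfrac12,\qquad\alpha=p/\bar p,\qquad s=1-\bar p,\qquad B_k=W_k(s),$$
$$r_k(t)=\frac12\max\Big\{e^{-t/B_k},\ \frac{B_0^3}{(B_k+t)^3}\Big\},\qquad S_k(u)=(u-s)_++\int_{|u-s|}^\infty r_k(t)\,dt.$$
These quantities appear only in the analysis. The function $(u-s)_+$ is the curve of a perfect ranking with positive mass $\bar p$, and $S_k$ is a smoothed version of it.

The function $r_k$ decreases from $r_k(0)=\frac12$. The derivative $S_k'(u)$ equals $r_k(s-u)$ for $u\le s$ and $1-r_k(u-s)$ for $u\ge s$. It is therefore continuous and piecewise smooth, it takes values in $(0,1)$, and
$$\phi(S_k'(u))\ge\tfrac12\,r_k(|u-s|).\tag{1}$$

**Lemma 8** *Let $1\le k\le T$, $u\in[0,1]$ and $d=|u-s|$.*

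*(a) At each $t\ge d$ where the derivative exists, $|(\ln r_k)'(t)|\le3/W_k(u)$. Consequently $\int_d^\infty r_k\ge W_k(u)r_k(d)/3$.*

*(b) $S_k(u)-S_{k-1}(u)\le2\theta^2W_k(u)r_k(d)$.*

**Proof:** We first show that the exponential term of $r_k(t)$ attains the maximum only if $t<Y_kB_k$. Suppose that $y=t/B_k\ge18\sigma_k$. Then $y/2\ge9\sigma_k$ and $y/2\ge3\ln(1+y)$, so Lemma 5(b) gives
$$e^{-y}\le e^{-9\sigma_k}(1+y)^{-3}<(B_0/B_k)^3(1+y)^{-3},$$
as claimed.

(a) If the exponential term attains the maximum at $t$, then $d<Y_kB_k$. Lemma 5(a) gives $W_k(u)\le\frac32B_k$, and the logarithmic derivative is $-1/B_k$. Otherwise the logarithmic derivative is $-3/(B_k+t)$, and $W_k(u)\le B_k+d\le B_k+t$. This proves the first claim. The second follows by integrating $r_k(t)\ge r_k(d)e^{-3(t-d)/W_k(u)}$.

(b) Since $B_{k-1}\le B_k$, we have $r_k(t)\le r_{k-1}(t)$ wherever the polynomial term attains the maximum in $r_k$. This settles the case $d\ge Y_kB_k$.

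Now let $d<Y_kB_k$, so that $B_k\le2W_k(u)$ by Lemma 5(a). Lemma 5(b) gives $B_k/B_{k-1}-1\le e^{3\nu/\sigma_k}-1\le4\nu/\sigma_k$. Wherever the exponential term attains the maximum,
$$r_k(t)-r_{k-1}(t)\le\tfrac12\big(e^{-t/B_k}-e^{-t/B_{k-1}}\big)\le\tfrac12e^{-t/B_k}\cdot\frac t{B_k}\cdot\frac{4\nu}{\sigma_k}\le36\nu e^{-t/B_k}.$$
Integrating over $t\ge d$,
$$S_k(u)-S_{k-1}(u)\le36\nu B_ke^{-d/B_k}\le144\nu W_k(u)r_k(d)=2\theta^2W_k(u)r_k(d).\qquad\square$$

**Lemma 9** *If all partitions are admissible and all $g_j$ are good, then $G_k\le\alpha S_k+(T-k)\xi$ on $[0,1]$ for $0\le k\le T$.*

**Proof:** We use downward induction on $k$. Since $B_T\ge2$, we have $S_T\ge\frac12B_Te^{-1/B_T}\ge\frac12(B_T-1)\ge\frac12$ on $[0,1]$. Thus $G_T\le p=\alpha\bar p\le\alpha S_T$.

Assume the claim for $k$, and fix $u\in[z_j,z_{j+1}]$. Let $J=I_j\cup I_{j+1}$, omitting a block that does not exist. Then $J\supseteq[z_j,z_{j+1}]$ and $\Lambda_k(J)\le\frac34$. Write
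$$\rho(v)=r_k(|v-s|),\qquad E=\theta^2W_k(u)\rho(u).$$

By Lemmas 5(a) and 8(a), the derivatives of $\ln W_k$ and $\ln\rho$ at $v$ are at most $3/W_k(v)$ in absolute value. So each of these functions varies over $J$ by at most $3\theta\Lambda_k(J)<\ln1.01$. This has three consequences:

- $|J|\le\theta W_k(u)$;
- each block in $J$ has length at least $\theta W_k(u)/9$;
- $S_k''=|\rho'|\le4\rho(u)/W_k(u)$ almost everywhere on $J$.

Let $L$ be the tangent line to $S_k$ at $u$. The first and third facts give
$$S_k\le L+2E\quad\text{on }J.\tag{2}$$
We claim that both points $z\in\{z_j,z_{j+1}\}$ satisfy
$$G_{k-1}(z)\le\alpha(L(z)-2E)+(T-k+1)\xi.\tag{3}$$

First suppose that $z\notin\{0,1\}$, and let $I=[a,b]\subseteq J$ be its block. By the mean value theorem and (1), the slope $q$ of the chord of $S_k$ over $I$ has $\phi(q)\ge\rho(u)/2.02$. Therefore
$$\frac\gamma2|I|\,\phi(q)\ge80\theta\cdot\frac{\theta W_k(u)}9\cdot\frac{\rho(u)}{2.02}\ge4E.$$
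Together with (2), this gives $\Phi(S_k(a),S_k(b))\le L(z)-2E$. Lemma 7 and the induction hypothesis now yield (3).

Next suppose that $z\in\{0,1\}$. Then $G_{k-1}(z)=\alpha(z-s)_+$. By Lemma 8(a),
$$S_k(z)-(z-s)_+\ge W_k(z)\rho(z)/3\ge4E,$$
and (3) again follows from (2).

Both sides of (3) are linear on $[z_j,z_{j+1}]$, so (3) also holds at $u$. Finally, $L(u)-2E=S_k(u)-2E\le S_{k-1}(u)$ by Lemma 8(b). $\square$

**Lemma 10** *Under the hypotheses of Lemma 9, $\mathrm{AUC}(H;\mathcal D)\ge1-\epsilon$.*

**Proof:** Let $\epsilon_Z$ be one minus the AUC of the randomized function $Z$, with the two examples routed independently. If $U'$ is an independent copy of the final position $U$, then
$$\int_0^1G_0=\Pr[c(x)=1,\ U\le U']=\frac{p^2}2+p(1-p)\epsilon_Z.$$
Bounding the maximum in $r_0$ by a sum gives
$$\int_0^1S_0\le\frac{\bar p^2}2+2\int_0^\infty t\,r_0(t)\,dt\le\frac{\bar p^2}2+\frac32B_0^2.$$
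We have $B_0^2\le w_0^2(324w_0^2+\bar p)\le19w_0^2\bar p$ and $\bar p-p\le18w_0^2$. So Lemma 9 gives
$$p(1-p)\epsilon_Z\le\frac{p(\bar p-p)}2+28.5\,w_0^2p+T\xi\le37.5\,w_0^2p+\frac{\epsilon p}{16}=\frac{\epsilon p}8.$$
Hence $\epsilon_Z\le\epsilon/4$.

Now fix a positive $x$ and a negative $x'$. With probability at least $\frac14$, both $Z(x)\le H(x)$ and $Z(x')\ge H(x')$. On that event $Z$ loses at least as much as $H$ on this pair, where an inversion costs 1 and a tie costs $\frac12$. Therefore $1-\mathrm{AUC}(H;\mathcal D)\le4\epsilon_Z\le\epsilon$. $\square$

**Proof of Theorem 3:** Lemma 10 gives the AUC guarantee. Since $w_T<1$, we have $\sigma_T=O(\log(1/\epsilon))$, and so $T\le\sigma_T^2/\nu=O(\gamma^{-2}\log^2(1/\epsilon))$.

Since $W_k(u)\ge w_k\sqrt{u(1-u)}$, round $k$ has at most $8\Lambda_k([0,1])\le8\pi/(\theta w_k)$ blocks. The total number of calls is therefore at most
$$\frac{8\pi}{\theta w_0}\int_0^\infty e^{1-\sqrt{1+\nu t}}\,dt=\frac{32\pi}{\theta\nu w_0}=O(\gamma^{-3}\epsilon^{-1/2}).\qquad\square$$

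A booster that is told $\mathcal D[c=1]$ can replace $W_k(u)$ by $B_k+|u-s|/(2Y_k)$. Lemmas 8–10 remain valid, because they use only the Lipschitz constant of $W_k$ and its value at $s$. Each round then has $O(\gamma^{-1}\log^2(1/\epsilon))$ blocks, so $O(\gamma^{-3}\log^4(1/\epsilon))$ calls suffice, again for arbitrary noise.

## 4 A matching lower bound

We now show that the number of calls in Theorem 3 cannot be improved.

**Theorem 11** *Let $\gamma\le1/8$ and $\epsilon\le1/300$. Consider a possibly randomized label-blind booster that makes at most $N\le2^{-21}\gamma^{-3}\epsilon^{-1/2}$ calls on every finite domain. There are a finite domain with $\mathcal D$ uniform, a target with $p\ge1/3$, and a weak ranker with advantage $\gamma$ for which the booster's output has AUC below $1-\epsilon$ with probability at least $4/5$.*

When $\eta\equiv\frac12$, the labels are fair coins that a booster can simulate by itself. So the bound also applies to boosters that may inspect examples from $\mathcal D^\eta$ but must work for every noise function.

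**The construction.** Put $\beta=4\gamma$, $R=\frac{1+\beta}{1-\beta}$ and $K=\lfloor1/(17\sqrt\epsilon)\rfloor\ge1/(34\sqrt\epsilon)$. The domain consists of cells $1,\dots,3K$, each with $n$ points. All $o(1)$ terms refer to $n\to\infty$ with $N$, $K$ and $\gamma$ fixed.

Independently for each point $x$, draw a uniform sign $z(x)$ and *clues* $b_1(x),\dots,b_N(x)\in\{-1,1\}$. Given $z(x)$, the clues are independent, and each equals $z(x)$ with probability $(1+\beta)/2$. Also draw $i$ uniformly from $\{K+1,\dots,2K\}$. The target is $-1$ on the cells below $i$, is $1$ on the cells above $i$, and equals $z$ on cell $i$. Thus $p\ge1/3$.

We describe an oracle that does not use $i$. It maintains a *level* for every point, initially 0. Let $Q$ be the $t$-th query. If no cell has $Q$-mass above $\frac12$, the oracle ranks points by cell number. Otherwise it *charges* the unique such cell, and does the following inside that cell.

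1. It *exposes* the $\lceil\sqrt n\rceil$ points of largest $Q$-mass among those not yet exposed. That is, it reveals their signs and sets their levels to $z(x)\cdot\infty$.
2. It selects a finite level $j$, as specified in the proof below, and reveals $b_t(x)$ for every $x$ at that level.
3. It returns the ranking by cell number, refined within the charged cell by level, and within level $j$ by $b_t$.
4. It adds $b_t(x)$ to the level of each $x$ at level $j$.

The *history* consists of the booster's coins and everything revealed so far. The choice of what to reveal next depends only on the history. So, given the history, the signs are independent, and a point at finite level $j$ has sign 1 with probability $q_j=R^j/(1+R^j)$. Finite levels lie in $[-N,N]$, so these probabilities lie in $[\kappa,1-\kappa]$ for some $\kappa>0$ independent of $n$.

The following lemma adapts Lemma 5.10 of the arXiv version of [12] to this walk.

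**Lemma 12** *Start one point at level 0. Apply a fixed list of at most $1/(64\beta^3)$ steps, each of the form "if the level is $j$, add a fresh clue to it." With probability at least $\frac12$, the final level $j$ has $q_j\in[\frac14,\frac34]$.*

**Proof:** Let $q$ be the value of $q_j$ at the current level, and let $q'$ be an independent copy of $q$. The process $q$ is a martingale. We track $V=\mathbf E(q-\frac12)^2$ and $\Gamma=\mathbf E|q-q'|$. Both start at 0, and $\Gamma\le\frac12$ because $q\in[0,1]$.

Suppose that step $t$ acts on a level $j$ that has probability $m_t$, and sends a fraction $f_t$ of it upward. With $y=2q_j-1$, Bayes' rule gives
$$d_t:=q_{j+1}-q_{j-1}=\beta\,\frac{1-y^2}{1-\beta^2y^2}\le\beta.$$
The step increases $V$ by $m_t\phi(f_t)d_t^2$. It increases $\Gamma$ by at least $2m_t^2\phi(f_t)d_t$: pairs with both copies at level $j$ contribute this amount, and the other pairs contribute a nonnegative amount by convexity. After $N'\le1/(64\beta^3)$ steps, the Cauchy–Schwarz inequality gives
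$$V\le\Big(\sum_tm_t^2\phi(f_t)d_t\Big)^{1/2}\Big(\sum_t\phi(f_t)d_t^3\Big)^{1/2}\le\frac{\sqrt{N'\beta^3}}4\le\frac1{32}.$$
Hence $\Pr[|q-\frac12|>\frac14]\le16V\le\frac12$. $\square$

**Proof of Theorem 11:** We first show that, with probability $1-o(1)$, every answer to a nontrivial query has advantage $\gamma$. Every answer correctly orders all positive-negative pairs from different cells.

*Queries that do not charge cell $i$.* Let $a_+,a_-$ be the $Q$-masses of the two classes inside cell $i$, and let $a_+',a_-'$ be their masses outside it. Then $a_+'+a_-'\ge a_++a_-$. If $a_+a_-=0$, the AUC is 1. Otherwise
$$\frac{(a_++a_+')(a_-+a_-')}{a_+a_-}\ge1+\frac{a_+'+a_-'}{a_++a_-}\ge2.$$
So at most half of the pairs are tied and none is inverted. The AUC is at least $\frac34\ge\frac12+\gamma$.

*Queries that charge cell $i$.* It suffices to bound the AUC within the cell. Condition on the history after step 1. Let $M$ be the $Q$-mass of the cell's unexposed points. If $M=0$, the answer is perfect and the oracle may select any $j$. Assume that $M>0$.

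Let $P_\pm$ be the conditional expectation of the $Q$-mass of the points of sign $\pm1$ in the cell. Let $\mu_\pm(j)P_\pm$ be the part of that expectation that comes from level $j$. The oracle selects a finite $j$ maximizing $\mu_+(j)\mu_-(j)$. It uses this rule in whichever cell is charged.

We first compute the AUC from expected masses. For $j>j'$, including infinite levels, we have $\mu_+(j)\mu_-(j')\ge R\,\mu_+(j')\mu_-(j)$. The difference of these two products is therefore at least $\beta$ times their sum. So, with $\chi=\sum_j\mu_+(j)\mu_-(j)$, ranking by level has advantage at least $\frac\beta2(1-\chi)$.

Since $\sum_j\sqrt{\mu_+(j)\mu_-(j)}\le1$, the selected level has $\mu_+(j)\mu_-(j)\ge\chi^2$. Breaking its ties by a fresh clue adds $\frac\beta2\mu_+(j)\mu_-(j)$ to the AUC. The total advantage is at least
$$\tfrac\beta2(1-\chi+\chi^2)\ge\tfrac{3\beta}8=\tfrac32\gamma.$$

We next pass to the actual masses. Let $\tau$ be the least $Q$-mass of a point just exposed. With probability $1-o(1)$, step 1 exposed at least $\kappa\sqrt n/2$ points of each sign. In that case
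$$\min\{P_+,P_-\}\ge\kappa(M+\tau\sqrt n/2)\ge\kappa n^{1/4}\sqrt{\tau M}.$$
The $Q$-mass of the points with a given level, sign and clue $b_t$ has conditional variance at most $\tau M$. By Chebyshev's inequality, with probability $1-o(1)$ it is within $n^{1/8}\sqrt{\tau M}=o(\min\{P_+,P_-\})$ of its expectation. There are $O(N+1)$ such masses. So the actual advantage is at least $\frac32\gamma-o(1)\ge\gamma$. These estimates are uniform in $Q$, and a union bound over the $N$ calls proves the claim.

*The booster's error.* The number of cells charged more than $1/(64\beta^3)$ times is at most $4096\gamma^3N\le K/10$. The history is independent of $i$, so with probability at least $9/10$ cell $i$ is not among them.

With probability $1-o(1)$, each value of $(z,b_1,\dots,b_N)$ occurs in each cell with frequency within $o(1)$ of its probability. On this event Lemma 12 applies, up to $o(1)$, to the empirical frequencies for all lists of steps at once, including the list actually used. Only $o(n)$ points are exposed. Hence, with probability at least $9/10-o(1)$, cell $i$ ends with at least $(\frac12-o(1))n$ points whose levels have $q_j\in[\frac14,\frac34]$.

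Condition on such a history and on $i$. This fixes the booster's output $H$. For any two of these points, each assignment of opposite signs has probability at least $1/16$, and the losses of $H$ under the two assignments sum to 1. So the expected total loss over these pairs is at least $(1-o(1))n^2/128$. Changing one sign changes the total by at most $n$. By the bounded differences inequality, the total is at least $(1-o(1))n^2/128$ with probability $1-o(1)$.

The domain has at most $9K^2n^2/4$ positive-negative pairs. For large $n$ we conclude that
$$1-\mathrm{AUC}(H;\mathcal D)\ge\frac{1-o(1)}{288K^2}\ge(1-o(1))\frac{289}{288}\,\epsilon>\epsilon.$$

Finally, let the oracle return $c$ whenever its answer would have advantage below $\gamma$. It is now always a valid weak ranker, and the interaction changes with probability $o(1)$. By averaging, some fixed choice of $i$, the signs and the clues makes the booster fail with probability at least $4/5$. $\square$

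## 5 Implementing BlindRank with an example oracle

We now give the booster only random draws from $\mathcal D^\eta$. As in [8], let $m_A$ be the number of examples from each true class that the weak ranker needs. Precisely, for any nontrivial reweighting $Q$ and any sample size, we assume that the following event has probability at most $\delta_A$: a sample from $Q^\eta$ contains at least $m_A$ examples of each true class, and yet the answer has advantage below $\gamma$. The weak ranker returns some function on every input. The analysis in [8] takes $\delta_A=0$.

Let $N=O(\gamma^{-3}\epsilon^{-1/2})$ be the total number of blocks in the standard partitions. For $0<\delta\le\frac12$ and a sufficiently large absolute constant $C$, put
$$\ell=\ln\frac N\delta,\qquad m=\Big\lceil C\Big(\frac{T(m_A+\ell)}{\epsilon p}+\frac{\ell}{\gamma^3\epsilon}\Big)\Big\rceil.$$
This is the algorithm's only use of $p$, and any lower bound on $p$ may be used in its place.

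In each round the booster draws three fresh samples of size $m$ and routes them through the program built so far.

1. For each interior endpoint $a$ of the standard partition, it cuts at the empirical $a$-quantile of the scores in the first sample.
2. For each resulting block, it gives the weak ranker the examples of the second sample that fall in that block.
3. It lets $g_j$ be the empirical midrank of the answer among the instances of the third sample that fall in block $j$.

**Theorem 13** *For every noise function that the weak ranker tolerates in the above sense, this algorithm outputs $H$ with $\mathrm{AUC}(H;\mathcal D)\ge1-\epsilon$, with probability at least $1-\delta-N\delta_A$. It reads no labels, makes $N$ calls, and draws*
$$O\Big(\frac{(m_A+\ell)\log^4(1/\epsilon)}{\gamma^4\epsilon p}+\frac{\ell\log^2(1/\epsilon)}{\gamma^5\epsilon}\Big)$$
*examples. Its running time is polynomial in this quantity, counting each call and each evaluation of a weak ranking as one step.*

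**Proof:** The sample size is $3Tm$, and the booster only routes and sorts examples. By Lemma 10, it remains to check admissibility and goodness. Fix round $k$ and condition on the earlier rounds. Each estimate below fails with probability at most $\delta/(4N)$ per cut or block, when $C$ is large enough.

*The cuts.* For a standard endpoint $a$, let $d=\theta W_k(a)/40$. Apply Bernstein's inequality to the numbers of positions below $a-d$ and below $a+d$. It shows that the true position of the cut is within $d$ of $a$, except with probability at most
$$2\exp\Big(-\frac{md^2}{2a(1-a)+3d}\Big).$$
Since $W_k(a)\ge\max\{18w_0^2,\ w_0\sqrt{a(1-a)}\}$, this probability is $2\exp(-\Omega(m\gamma^2\epsilon))$. By Lemma 5(a), a displacement of at most $d$ has $\Lambda_k$-measure at most $1/32$. So every block has $\Lambda_k$-measure in $[\frac15-\frac1{16},\frac14+\frac1{16}]$, and the partition is admissible.

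*The midranks.* An admissible block has mass $\Omega(\gamma\epsilon)$. By a Chernoff bound, it receives $\Omega(C\ell/\gamma^2)$ instances of the third sample. The Dvoretzky–Kiefer–Wolfowitz inequality [2] states that an empirical distribution function based on $n$ points has uniform error above $t$ with probability $O(e^{-2nt^2})$. So $g_j$ is uniformly within $\gamma/4$ of the true midrank. In particular, its mean lies in $[\frac14,\frac34]$.

*The weak rankings.* Suppose that one of the classes has $\mathcal D$-mass below $\xi/2$ in a block $I$. Then $|I|\phi(q)\le\xi/2$. The covariance in Definition 6 is at least $-\phi(q)$, so $g_j$ is good whatever the weak ranker returns.

Otherwise, a Chernoff bound shows that the block receives at least $m_A$ examples of each class from the second sample. Except with additional probability $\delta_A$, the answer then has advantage $\gamma$. Lemma 4 gives $\mathbf E_{Q_j^+}g_j-\mathbf E_{Q_j^-}g_j\ge\gamma/2$, so $g_j$ is good.

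A union bound over all cuts and blocks completes the proof. $\square$

For comparison, the bound derived in [8] for uniform noise is $O(m_A\log^4(1/\epsilon)/(\gamma^8\epsilon p))$, plus a polynomial in $1/\epsilon$, $1/\gamma$, $1/p$ and $1/(1-2\eta)$.

If labels are read once at the end, the ranking can be converted into a classifier.

**Corollary 14** *Let $0<\tau\le1$, and run the algorithm of Theorem 13 with $\epsilon=\tau^2/8$. Using $O(\log(1/\delta)/\tau^2)$ further examples, one can efficiently find a classifier $f$ that, with probability at least $1-2\delta-N\delta_A$, satisfies*
$$\Pr_{(x,y)\sim\mathcal D^\eta}[f(x)\ne y]\le\mathbf E_{\mathcal D}[\eta(x)]+\tau.$$
*If $\eta\le\frac12$ everywhere, the right side is the Bayes error plus $\tau$.*

**Proof:** Suppose that $\mathrm{AUC}(H;\mathcal D)\ge1-\epsilon$. For every $j$,
$$\mathcal D[c=1,H\le j]\cdot\mathcal D[c=-1,H\ge j]\le2p(1-p)\epsilon\le\tau^2/16.$$
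Take the least $j$ for which the first factor exceeds $\tau/4$, or $j=\infty$ if there is none. The rule that predicts 1 exactly when $H\ge j$ misclassifies mass at most $\tau/4$ from each true class. So its error on $\mathcal D^\eta$ is at most $\mathbf E[\eta(x)]+\tau/2$.

Thresholds of $H$ have VC dimension at most 1. Hence, with probability at least $1-\delta$, the threshold with the least empirical error on the further examples has error within $\tau/2$ of the best threshold. $\square$
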